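# Minimax risk bounds for ill-posed inverse problems with an operator estimated in pointwise mean square

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the recovery of a function φ and its derivatives from $r=T\varphi$ when both $r$ and $T$ are estimated, under the Hilbert scale assumptions of Johannes, Van Bellegem and Vanhems. Their main risk bound requires a concavity condition on the link function and involves the fourth moment of the operator norm $\|\hat T-T\|$. We prove a bound with explicit constants for every link function. It involves only the mean square of the residual and the largest mean square error of $\hat T$ and $\hat T^*$ at a fixed unit vector.

Suppose that nothing else is known about the errors and that φ ranges over the source set determined by the link function. Then the optimized bound is within a factor 3 of the minimax risk for every $T$. It equals that risk if the squared link function is concave and an explicit value lies in the spectrum. When $T$ ranges over all bounded operators between infinite-dimensional spaces, a tuned spectral filter is exactly minimax for every link function, taken constant beyond a fixed level. The minimax risk is then the same as under almost sure bounds on the residual and on $\|\hat T-T\|$. We apply the bound to a measurement error model in which the natural $\hat T$ is inconsistent in operator norm.

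**Keywords:** Inverse problem, Estimated operator, Hilbert scale, Source condition, Minimax risk, Measurement error

**JEL classifications:** Primary C14; secondary C30

## 1 Introduction

Many structural models define the function of interest φ as the solution of a linear equation

$$r=T\varphi, \tag{1.1}$$

in which $r$ and $T$ are available only through estimators $\hat r$ and $\hat T$. In instrumental regression, $T$ is a conditional expectation. In a measurement error model, it maps the density of a latent variable to the density of its contaminated version.

Johannes, Van Bellegem and Vanhems (2011), henceforth JVV, gave a risk bound for (1.1) that applies to arbitrary $\hat r$ and $\hat T$. A link function κ describes the smoothness of φ relative to $T$, and the target $\varphi_s$ is a derivative of order $s$. Their Theorem 4.1 states that a regularized estimator with parameter α satisfies

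$$\mathbb E\|\hat\varphi_s-\varphi_s\|^2\le C\Big\{\alpha^{-1}\mathbb E\|\hat r-\hat T\varphi\|^2+\kappa^2\Big(\alpha+\sqrt{\mathbb E\|\hat T-T\|^4}\Big)\Big\} \tag{1.2}$$

if $\kappa^2$ is concave. (We use the numbering of their 2009 working paper and quote the bound in the form given by its proof.) Without concavity, their Theorem 4.2 contains the term $\mathbb E\|\kappa(\hat T_s^*\hat T_s)-\kappa(T_s^*T_s)\|^2$, which must be bounded separately for each κ.

This paper shows that the operator norm is not needed, finds the correct bound for arbitrary κ, and makes the constants explicit. Let η bound the mean square of the residual $\hat r-\hat T\varphi$. Let τ bound the mean square error of $\hat T$, and of $\hat T^*$, at each fixed unit vector. The supremum over vectors is thus taken outside the expectation. We obtain three results.

First, for every link function and a suitable filter,

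$$\mathbb E\|\hat\varphi_s-\varphi_s\|^2\le \frac{\eta}{\alpha}+\rho^2K_\alpha(\tau). \tag{1.3}$$

Here ρ is the radius of the smoothness class and $K_\alpha$ is the least concave majorant of $\tau\mapsto\kappa^2(\alpha+\tau)$. Under the concavity condition of JVV, (1.3) is (1.2) with constants $1$ and $\rho^2$ and with τ in place of the fourth-moment term. The difference can be substantial. In Section 4.4, τ decreases at the parametric rate while $\|\hat T-T\|$ stays away from zero.

Second, the risk at the best α is within a factor 3 of a lower bound that holds even when $T$ is known. If $\kappa^2$ is concave, the two bounds meet. The minimax risk is then exactly

$$\rho^2\kappa^2(\sigma_*^2),\qquad\text{where}\quad(\sigma_*-\sqrt\tau)\,\rho\,\kappa(\sigma_*^2)=\sqrt\eta ,$$

provided $\sigma_*$ belongs to the spectrum of $(T_s^*T_s)^{1/2}$.

Third, let the operator range over all bounded operators between infinite-dimensional spaces, with φ subject to the source condition (2.2) below. Then the same filter is exactly minimax whether or not $\kappa^2$ is concave. Moreover, the minimax risk does not decrease if the mean square conditions are strengthened to almost sure bounds on the residual and on the operator norm of the error.

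All optimality statements refer to errors about which only η and τ are known, as in the framework of JVV. A specific sampling model may have further structure that allows faster rates.

Section 2 states the assumptions and reviews earlier work. Section 3 derives the lower bound from perturbations that preserve the eigenfunctions. Section 4 gives the upper bounds for general perturbations and the application. The longer proofs are in the Appendix.

## 2 Structural assumptions

### 2.1 Hilbert scale and link condition

Let $H$ and $G$ be real separable Hilbert spaces and let $T:H\to G$ be bounded and nonzero. A self-adjoint operator $B\ge I$ on $H$ generates the spaces $H_q$ with norms $\|g\|_q=\|B^{q/2}g\|$. For $s\ge0$, put $\varphi_s=B^{s/2}\varphi$ and $T_s=TB^{-s/2}$, so that $r=T_s\varphi_s$. In a Sobolev scale, the error in $\varphi_s$ controls the error in the $s$-th derivative. We write $|A|=(A^*A)^{1/2}$.

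**Assumption 2.1.** *We have $\varphi\in H_p$ for some $p>s$.*

**Assumption 2.2.** *There are a constant $d>0$ and a continuous, strictly increasing function κ with $\kappa(0)=0$ such that*

$$\|g\|_{s-p}\le d\,\|\kappa(T_s^*T_s)g\|\qquad\text{for all } g\in H. \tag{2.1}$$

This is one half of the link condition of JVV. Fix $L\ge\|T_s\|$. The values of κ beyond $L^2$ do not enter (2.1), and **from now on κ is taken constant on $[L^2,\infty)$**. This convention preserves concavity of κ and of $\kappa^2$.

The lemma of Douglas (1966) says that $XX^*\le d^2YY^*$ implies $X=YV$ for some $V$ with $\|V\|\le d$. Hence $B^{(s-p)/2}=\kappa(T_s^*T_s)V$. For any $\rho>0$ with $\rho\ge d\|\varphi\|_p$, it follows that

$$\varphi_s=\psi(|T_s|)\,w,\qquad \|w\|\le1,\qquad\text{where }\ \psi(\sigma):=\rho\,\kappa(\sigma^2). \tag{2.2}$$

The two assumptions are used only through this source condition. The results below hold whenever (2.2) does, even if $T$ is not injective or $\|T_s\|>L$.

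### 2.2 Accuracy of the estimators

Let $\hat T_s=\hat TB^{-s/2}$ be a random bounded operator, meaning that $\hat T_sg$ is measurable for each $g$.

**Assumption 2.3.** *There are $\eta,\tau\ge0$ such that $\mathbb E\|\hat r-\hat T\varphi\|^2\le\eta$ and, for all nonrandom $g\in H$ and $v\in G$,*

$$\mathbb E\|(\hat T_s-T_s)g\|^2\le\tau\|g\|^2,\qquad \mathbb E\|(\hat T_s-T_s)^*v\|^2\le\tau\|v\|^2. \tag{2.3}$$

Neither independence nor unbiasedness is assumed. One may always take $\tau=\mathbb E\|\hat T-T\|^2$, which is at most the quantity used in (1.2). If $T$ and $\hat T$ are Fourier multipliers λ and $\hat\lambda$, one may take $\tau=\sup_\omega\mathbb E|\hat\lambda(\omega)-\lambda(\omega)|^2$. Thus (2.3) extends to unknown eigenfunctions the type of condition that JVV use in their Theorem 3.2, where the eigenfunctions are known.

### 2.3 Connection with the literature

For a known operator and bounded noise, exact worst-case errors are classical; see Melkman and Micchelli (1979), Vainikko (1987) and Tautenhahn (1998). The filter (4.1) below comes from that literature, as does the use of supporting lines to select the regularization parameter.

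For a perturbed operator, order-optimal bounds were obtained by Plato and Vainikko (1990), Mathé and Pereverzev (2006), Tautenhahn (2008) and Lu, Pereverzev, Shao and Tautenhahn (2009). These results measure the perturbation in operator norm and impose structure on the index function, such as a power form, convexity or operator monotonicity. Hohage and Werner (2022) give upper bounds for variational regularization under general noise models. Babii and Florens (2018) work with $\mathbb E\|\hat T-T\|^2$ and do not require identification. Gupta and Sivananthan (2025) remove operator monotonicity in least squares regression, using concentration of the empirical covariance operator in a weighted operator norm.

Other papers exploit a particular sampling model. Hoffmann and Reiss (2008) treat Gaussian white noise in the operator. Chen and Reiss (2011), Meunier, Li, Christensen and Gretton (2024), Ghassami, Robins and Rotnitzky (2025) and Baquet and Van Bever (2026) treat instrumental regression. Their rates use more information than Assumption 2.3, and our results do not supersede them.

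When $\varphi=T^*v$, it is elementary that the bias can be bounded through $(\hat T-T)^*v$ alone. To our knowledge, the following are new:

- the bound under (2.3) for an arbitrary link function and noncommuting operators;
- the exact minimax risk in terms of η and τ;
- the equality of the minimax risks under pointwise and uniform operator errors.

## 3 Lower bound in case of known eigenfunctions

### 3.1 A scalar benchmark

A solution concentrated at the singular value σ has norm at most $\psi(\sigma)$ and produces a signal of size $\sigma\psi(\sigma)$. The two errors together can hide a signal of size $\sqrt\eta+\psi(\sigma)\sqrt\tau$. Let $\Sigma\subseteq[0,\infty)$ be a closed set containing the spectrum of $|T_s|$. The choice $\Sigma=[0,\infty)$ is always allowed. Define

$$m(\eta,\tau)=\sup_{\sigma\in\Sigma,\ \sigma>0}\ \min\Big\{\psi(\sigma),\ \frac{\sqrt\eta+\psi(\sigma)\sqrt\tau}{\sigma}\Big\}^2 . \tag{3.1}$$

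Let $M$ be the least concave majorant of $m$ on $[0,\infty)^2$. Throughout, this means the infimum of all affine majorants.

**Lemma 3.1.** *Let $\eta,\tau>0$.*

*(i) We have $m(\eta,\tau)\le M(\eta,\tau)\le3m(\eta,\tau)$.*

*(ii) Suppose that $\kappa^2$ is concave, and let $\sigma_*$ be the unique solution of*

$$(\sigma_*-\sqrt\tau)\,\psi(\sigma_*)=\sqrt\eta. \tag{3.2}$$

*Then $M(\eta,\tau)\le\psi^2(\sigma_*)$. If $\sigma_*\wedge L\in\Sigma$, then $m(\eta,\tau)=M(\eta,\tau)=\psi^2(\sigma_*)$.*

The proof is in Appendix A.1.

**Example 3.1.** Let $\kappa(t)=(t\wedge1)^{\beta/2}$ with $\beta>0$, and let $\Sigma=[0,1]$. Put

$$e_1=\rho^{1/(\beta+1)}\eta^{\beta/(2\beta+2)},\qquad e_2=\rho\,\tau^{(\beta\wedge1)/2}.$$

Direct calculation gives $m(\eta,0)\le e_1^2$ and $m(0,\tau)\le e_2^2$, with equality if $\eta\le\rho^2$ and $\tau\le1$. Hence $m\le(e_1+e_2)^2$. The right side is concave in $(\eta,\tau)$, because $e_1^2$ and $e_2^2$ are. For $0<\eta\le\rho^2$ and $0<\tau\le1$ we obtain

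$$\max(e_1,e_2)\le\sqrt m\le\sqrt M\le e_1+e_2 .$$

### 3.2 Lower bound

Fix $T$. Let $\mathcal R_T(\eta,\tau)$ be the minimax mean square error for $\varphi_s$. The supremum runs over all φ satisfying (2.2) and all laws of $(\hat T,\hat r)$ satisfying Assumption 2.3. The estimator is allowed to depend on $T$, $B$, ψ, η and τ.

**Proposition 3.2.** *If Σ is the spectrum of $|T_s|$ and $\eta,\tau>0$, then $\mathcal R_T(\eta,\tau)\ge m(\eta,\tau)$. This remains true if (2.3) is strengthened to $\mathbb E\|\hat T_s-T_s\|^2\le\tau$.*

**Proof.** Take $\sigma\in\Sigma$ and $0<\epsilon<\sigma$. Let $P$ be the spectral projection of $|T_s|$ on $[\sigma-\epsilon,\sigma+\epsilon]$, and let $u$ be a unit vector in its range. Put $z=\psi(\sigma-\epsilon)$. Both $\varphi_s=zu$ and $\varphi_s=-zu$ satisfy (2.2). Define

$$\sigma'=\sigma+\epsilon,\qquad b=\sqrt\eta+z\sqrt\tau,\qquad\theta=z\sqrt\tau/b,\qquad\pi=\min\{1,\ b^2/(z\sigma')^2\}.$$

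With probability π let $(\hat T_s,\hat r)=(T_s(I-\theta P),0)$. Otherwise let $(\hat T_s,\hat r)=(T_s,r)$. Under either sign,

$$\mathbb E\|\hat T_s-T_s\|^2\le\pi\theta^2\sigma'^2\le\tau,\qquad \mathbb E\|\hat r-\hat T\varphi\|^2\le\pi(1-\theta)^2z^2\sigma'^2\le\eta .$$

On the first event the data do not depend on the sign. The average of the two risks is therefore at least $\pi z^2=\min\{z,b/\sigma'\}^2$. Let $\epsilon\to0$ and take the supremum over σ. □

**Remark 3.1.** Suppose that the other half of the link condition of JVV also holds, that is, $\|\kappa(T_s^*T_s)g\|\le d\|g\|_{s-p}$ with $d\ge1$. By Douglas's lemma, the ball $\|\varphi\|_p\le\rho/d$ lies between the sets (2.2) with radii $\rho/d^2$ and ρ. The lower bound on that ball is therefore $d^{-4}m(\eta,\tau)$. For $d=1$ the ball and the source set coincide.

## 4 General risk bounds

### 4.1 Regularized estimator

For $\alpha\in(0,\infty]$, with the convention $1/\infty=0$, define

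$$\hat\varphi_s=g_\alpha(\hat T_s^*\hat T_s)\hat T_s^*\hat r,\qquad g_\alpha(t)=\frac1{\max(t,\alpha)}. \tag{4.1}$$

Then $1-tg_\alpha(t)=(1-t/\alpha)_+$. We use the notation

$$\xi=\hat r-\hat T\varphi,\qquad R_\alpha=(I-\hat T_s^*\hat T_s/\alpha)_+,\qquad D(\alpha)=\big\langle(I-\hat T_s\hat T_s^*/\alpha)_+\hat r,\ \hat r\big\rangle\ge0 .$$

**Lemma 4.1.** *For every realization of the data,*

$$\|\hat\varphi_s-\varphi_s\|^2\le\langle R_\alpha\varphi_s,\varphi_s\rangle+\frac{\|\xi\|^2-D(\alpha)}{\alpha}. \tag{4.2}$$

**Proof.** Write $S=\hat T_s$ and $R'=(I-SS^*/\alpha)_+$. The error equals $g_\alpha(S^*S)S^*\xi-R_\alpha\varphi_s$. Since $g_\alpha(S^*S)R_\alpha=R_\alpha/\alpha$ and $R'S=SR_\alpha$, we have

$$\|\hat\varphi_s-\varphi_s\|^2=\langle R_\alpha^2\varphi_s,\varphi_s\rangle-\tfrac2\alpha\langle SR_\alpha\varphi_s,\xi\rangle+\langle SS^*g_\alpha^2(SS^*)\xi,\xi\rangle,$$

$$\tfrac1\alpha D(\alpha)=\tfrac1\alpha\langle S^*SR_\alpha\varphi_s,\varphi_s\rangle+\tfrac2\alpha\langle SR_\alpha\varphi_s,\xi\rangle+\tfrac1\alpha\langle R'\xi,\xi\rangle .$$

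The two right sides add up to $\langle R_\alpha\varphi_s,\varphi_s\rangle+\langle g_\alpha(SS^*)\xi,\xi\rangle$. Finally, $g_\alpha\le1/\alpha$. □

### 4.2 Main results

Let $K_\alpha$ be the least concave majorant of $\tau\mapsto\kappa^2(\alpha+\tau)$ on $[0,\infty)$.

**Theorem 4.2.** *Suppose that Assumptions 2.1 and 2.2 hold, or more generally that (2.2) holds. Under Assumption 2.3, the estimator (4.1) has the following properties.*

*(i) For every $\alpha\in(0,\infty)$,*

$$\mathbb E\|\hat\varphi_s-\varphi_s\|^2\le\frac\eta\alpha+\rho^2K_\alpha(\tau).$$

*(ii) If $\eta,\tau>0$, there is an $\alpha\in(0,\infty]$, depending only on η, τ, ψ and Σ, for which*

$$\mathbb E\|\hat\varphi_s-\varphi_s\|^2\le M(\eta,\tau)\le3m(\eta,\tau).$$

*The explicit choice $\alpha=\eta/m(\eta,\tau)$ gives a risk of at most $3m(\eta,\tau)$.*

*(iii) If $\kappa^2$ is concave, the bound in (i) is $\eta/\alpha+\rho^2\kappa^2(\alpha+\tau)$. If in addition $\eta,\tau>0$ and $\sigma_*\wedge L$ lies in the spectrum of $|T_s|$, then*

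$$\mathcal R_T(\eta,\tau)=\rho^2\kappa^2(\sigma_*^2),$$

*and the estimator in (ii) attains this value.*

The proof, in Appendix A.3, has two steps. A norm-preserving completion turns a random perturbation satisfying (2.3) into a nonrandom perturbation of norm at most $\sqrt\tau$ on a larger space. An operator inequality then reduces the bias under such a perturbation to a scalar inequality, with no loss in the constant.

Take Σ to be the spectrum of $|T_s|$. Proposition 3.2 and part (ii) give $m\le\mathcal R_T\le M$ on $(0,\infty)^2$. Thus $M$ is exactly the least concave majorant of the minimax risk. In particular, no estimator satisfies a smaller risk bound that is concave in $(\eta,\tau)$, even if it knows $T$.

**Remark 4.1.** The estimator (4.1) also satisfies the other forms of the bounds of JVV.

- If κ itself is concave, then $K_\alpha(\tau)\le\kappa(L^2)\kappa(\alpha+\tau)$. This gives the unsquared form in which their Theorem 4.1 is printed.
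- The bound of their Theorem 4.2 follows from (4.2), because $\|R_\alpha^{1/2}\kappa(T_s^*T_s)\|\le\kappa(\alpha)+\|\kappa(\hat T_s^*\hat T_s)-\kappa(T_s^*T_s)\|$.
- Applied to nonrandom data, part (i) bounds the squared error by $\|\xi\|^2/\alpha+\rho^2K_\alpha(\|\hat T_s-T_s\|^2)$ for every realization.

For nonconcave $\kappa^2$ and a fixed $T$, we determine $\mathcal R_T$ only up to a factor 3. When the operator is part of the unknown parameter, the estimator is exactly optimal. To simplify the notation take $s=0$, and let

$$\mathcal C=\{(T,\varphi):\ T:H\to G\text{ bounded},\ \varphi=\psi(|T|)w,\ \|w\|\le1\}.$$

Let $\mathcal R_{\rm ms}(\eta,\tau)$ be the minimax mean square error over $\mathcal C$ and over all laws satisfying Assumption 2.3. Let $\mathcal R_{\rm as}(\eta,\tau)$ be the same quantity over the smaller set of laws for which

$$\|\hat r-\hat T\varphi\|^2\le\eta\quad\text{and}\quad\|\hat T-T\|^2\le\tau\quad\text{almost surely}.$$

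**Theorem 4.3.** *Let $H$ and $G$ be infinite-dimensional, let $\eta,\tau>0$, and let $\Sigma=[0,\infty)$. For every link function κ as in Section 2.1,*

$$m(\eta,\tau)\le\mathcal R_{\rm as}(\eta,\tau)=\mathcal R_{\rm ms}(\eta,\tau)\le M(\eta,\tau).$$

*There is a nonrandom $\alpha\in(0,\infty]$ for which the estimator (4.1) attains the common minimax risk exactly. If $\kappa^2$ is concave, this risk equals $\rho^2\kappa^2(\sigma_*^2)$.*

The proof is in Appendix A.4, where (A.6) gives a variational formula for the minimax risk.

The theorem also shows that concavity cannot simply be dropped from (1.2). Suppose that (1.2) held uniformly on $\mathcal C$ for some family of estimators. Letting $\eta\to0$ and then $\alpha\to0$ would give $m(0,\tau)\le C\kappa^2(\tau)$. But $\rho^2\kappa^2(t)\le m(0,\tau)(1+t/\tau)$ for all $t$, so $\rho^2K_0(\tau)\le2m(0,\tau)$. Hence $\kappa^2$ would be equivalent to the concave function $K_0$.

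### 4.3 Other regularization schemes and a data-driven parameter

Up to constants, the improvement carries over to general filters.

**Proposition 4.4.** *Assume (2.2) and Assumption 2.3. Replace $g_\alpha$ in (4.1) by a bounded Borel function, and put $q_\alpha(t)=1-tg_\alpha(t)$. Suppose that for all $t>0$,*

$$tg_\alpha^2(t)\le\frac{c_1}\alpha,\qquad|q_\alpha(t)|\le1\wedge\frac{c_2\alpha}t,\qquad\kappa^2(t)|q_\alpha(t)|\le c_3\kappa^2(\alpha),\qquad\kappa^2(2t)\le c_4\kappa^2(t).$$

*Then the risk is at most $C\{\eta/\alpha+\rho^2K_\alpha(\tau)\}$, where $C$ depends only on $c_1,\dots,c_4$.*

The proof is in Appendix A.5. The first two conditions are contained in Assumption 4.1 of JVV. If $\kappa^2$ is concave, the last two then hold with $c_3=1\vee c_2$ and $c_4=2$. So τ can replace the fourth-moment term in (1.2) for the Tikhonov, iterated Tikhonov and cut-off estimators that they consider.

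The parameter of (4.1) can be chosen without knowing κ, ρ or τ. We use a variant of Morozov's discrepancy principle; see Nair, Schock and Tautenhahn (2003) for that principle with a known operator. Given $\bar\eta>0$, put $\hat\alpha=\sup\{\alpha>0:D(\alpha)\le\bar\eta\}$, with $\hat\alpha=\infty$ if the set is empty.

**Proposition 4.5.** *Assume (2.2) and (2.3) with $\tau>0$. The estimator (4.1) with parameter $\hat\alpha$ satisfies*

$$\mathbb E\big[\|\hat\varphi_s-\varphi_s\|^2\,\mathbb 1\{\|\xi\|^2<\bar\eta\}\big]\le M(4\bar\eta,\tau).$$

**Proof.** Work on the event $\|\xi\|^2<\bar\eta$. The function $D$ is continuous and nondecreasing on $(0,\infty]$. Its limit at 0 is the squared norm of the projection of $\hat r$ on $\ker\hat T_s^*$, which is at most $\|\xi\|^2$. Hence $D(\hat\alpha)\le\bar\eta$, with equality if $\hat\alpha<\infty$. By (4.2), the squared error is at most $\langle R_{\hat\alpha}\varphi_s,\varphi_s\rangle$.

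For every α we have $(1-t/\hat\alpha)_+(1-t/\alpha)\le(1-t/\alpha)_+$. Since $\hat T_s\varphi_s=\hat r-\xi$, this gives

$$\langle R_{\hat\alpha}\varphi_s,\varphi_s\rangle\le\langle R_\alpha\varphi_s,\varphi_s\rangle+\frac1\alpha\big\|(I-\hat T_s\hat T_s^*/\hat\alpha)_+^{1/2}(\hat r-\xi)\big\|^2\le\langle R_\alpha\varphi_s,\varphi_s\rangle+\frac{4\bar\eta}\alpha .$$

Take expectations and apply (A.5) with $4\bar\eta$ in place of η. □

### 4.4 Application: measurement error in location and scale

Suppose that a variable $X$ with density $\varphi\in L^2(\mathbb R)$ is observed as $Y=\zeta X+\varepsilon$. The pair $(\zeta,\varepsilon)$ is independent of $X$ and has an unknown law, with $\zeta>0$ and $c:=\mathbb E[1/\zeta]<\infty$. For the affine map $a(x)=\zeta x+\varepsilon$, let

$$U_ag(y)=\zeta^{-1/2}g\big((y-\varepsilon)/\zeta\big).$$

This operator is unitary on $L^2(\mathbb R)$, and $U_aU_{a'}=U_{a\circ a'}$. The density of $Y$ is $r=T\varphi$ with $T=\mathbb E[\zeta^{-1/2}U_a]$. In contrast to deconvolution, the eigenfunctions of $T^*T$ depend in general on the error law.

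Given an iid sample $(\zeta_j,\varepsilon_j)$, $j=1,\dots,\ell$, of the errors, set

$$\hat T=\frac1\ell\sum_{j=1}^\ell\zeta_j^{-1/2}U_{a_j}.$$

Let $\hat r$ be any density estimator, computed from an independent sample of $Y$ of size $n$, with $\mathbb E\|\hat r-r\|^2\le v_n$.

**Proposition 4.6.** *(i) Suppose that φ lies in the range of $(T^*T)^{\beta/2}$ for some $\beta>0$. The estimator (4.1) with $s=0$ and $\alpha=(v_n+1/\ell)^{1/(\beta+1)}$ satisfies*

$$\mathbb E\|\hat\varphi-\varphi\|^2=O\big((v_n+1/\ell)^{\beta/(\beta+1)}\big).$$

*(ii) Suppose that the conditional density of ε given ζ exists and is bounded by a constant $\bar f$. Then, almost surely,*

$$\liminf_{\ell\to\infty}\|\hat T-T\|\ge\mathbb E\,\zeta^{-1/2}>0 .$$

**Proof.** (i) Both $\hat Tg$ and $\hat T^*v$ are unbiased averages of iid vectors. Hence Assumption 2.3 holds with $\tau=c/\ell$ and $\eta=v_n+c\|\varphi\|^2/\ell$. Since $\|T\|^2\le c$, condition (2.2) holds with $\kappa(t)=(t\wedge c)^{\beta/2}$. For this link function, $K_\alpha(\tau)\le C(\alpha^\beta+\tau^{\beta\wedge1})$. Apply Theorem 4.2(i).

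(ii) The group generated by $a_1,\dots,a_\ell$ is solvable, hence amenable. By the criterion of Følner (1955), for each $\delta>0$ it has a nonempty finite subset $F$ with $|a_jF\cap F|\ge(1-\delta)|F|$ for all $j$. Choose $x_0$ such that the points $a(x_0)$, $a\in F$, are distinct. Let $b$ be the $L^2$-normalized indicator of a short interval around $x_0$, and put $g=|F|^{-1/2}\sum_{a\in F}U_ab$.

The summands are nonnegative and have disjoint supports. Thus $\|g\|=1$ and $\langle U_{a_j}g,g\rangle\ge1-\delta$. On the other hand, $\langle Tg,g\rangle\le\bar f\,\|g\|_{L^1}^2$, which tends to zero as the interval shrinks. Therefore $\|\hat T-T\|\ge\ell^{-1}\sum_j\zeta_j^{-1/2}$. The law of large numbers completes the proof. □

For this $\hat T$, the right side of (1.2) does not tend to zero, whereas Theorem 4.2 gives a rate without any smoothing of the operator. We do not claim that this rate is minimax in the sampling model. When $\zeta\equiv1$, Fourier methods give a better dependence on $\ell$; see Section 3.4 of JVV.

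## A Technical appendix

### A.1 Proof of Lemma 3.1

(i) By (3.1), for all $\eta',\tau'\ge0$,

$$m(\eta',\tau')\le m(\eta,\tau)\max\Big\{1,\frac{\eta'}\eta,\frac{\tau'}\tau\Big\}\le m(\eta,\tau)\Big(1+\frac{\eta'}\eta+\frac{\tau'}\tau\Big). \tag{A.1}$$

The right side is affine and equals $3m(\eta,\tau)$ at $(\eta,\tau)$.

(ii) The left side of (3.2) increases strictly from 0 to ∞ on $[\sqrt\tau,\infty)$, so $\sigma_*$ is well defined. Put $z=\psi^2(\sigma_*)$. If $\sigma_*\wedge L\in\Sigma$, using this point in (3.1) gives $m(\eta,\tau)\ge z$. It remains to show that $M(\eta,\tau)\le z$.

By concavity there are $a,b\ge0$ with $\psi^2(\sigma)\le a+b\sigma^2$ for all σ, with equality at $\sigma_*$. If $b=0$, then $m\le z$ everywhere and we are done. Otherwise, for $y\ge0$ put $u=(y-a)_+/b$ and

$$F(y,\tau')=y\big(\sqrt u-\sqrt{\tau'}\big)_+^2=a\big(\sqrt u-\sqrt{\tau'}\big)_+^2+b\big(u-\sqrt{u\tau'}\big)_+^2 .$$

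Both terms on the right are nondecreasing in $u$ and convex in $(u,\tau')$. For the first term, this follows from

$$\big(\sqrt u-\sqrt{\tau'}\big)_+^2=\sup_{0<\theta\le1}\{(1-\theta)u-(1/\theta-1)\tau'\}.$$

For the second, it follows from the concavity of $\sqrt{u\tau'}$. Since $u$ is convex in $y$, the function $F$ is convex. Therefore

$$\bar m(\eta',\tau')=\max\{y\ge0:F(y,\tau')\le\eta'\}$$

is finite and concave. We have $F(z,\tau)=\eta$, and $F(\cdot,\tau)$ is strictly increasing where it is positive. Hence $\bar m(\eta,\tau)=z$.

We check that $m\le\bar m$. Fix $\sigma>0$ and let $y$ be the corresponding term of the supremum defining $m(\eta',\tau')$. If $y\le a$, then $F(y,\tau')=0$. If $y>a$, then $0<u\le\sigma^2$ and $\psi^2(\sigma)/\sigma^2\le a/u+b=y/u$. Consequently

$$\sqrt y\le\frac{\sqrt{\eta'}+\psi(\sigma)\sqrt{\tau'}}{\sigma}\le\frac{\sqrt{\eta'}+\sqrt{y\tau'}}{\sqrt u},$$

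which says that $F(y,\tau')\le\eta'$. Thus $m\le\bar m$. A supporting plane of $\bar m$ at $(\eta,\tau)$ now gives $M(\eta,\tau)\le z$. □

### A.2 Two operator lemmas

The first lemma rests on the following theorem of Parrott (1978); see also Davis, Kahan and Weinberger (1982). Given bounded Hilbert space operators $X_{11},X_{12},X_{21}$ of compatible sizes, there is a bounded $X_{22}$ such that

$$\left\|\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{pmatrix}\right\|=\max\left\{\left\|\begin{pmatrix}X_{11}\\X_{21}\end{pmatrix}\right\|,\ \big\|\begin{pmatrix}X_{11}&X_{12}\end{pmatrix}\big\|\right\}.$$

**Lemma A.1.** *Suppose that (2.3) holds and that $\|\hat T_s\|$ is bounded by a constant. There are separable Hilbert spaces $\tilde H\supseteq H$ and $\tilde G\supseteq G$ and nonrandom bounded operators $A,S:\tilde H\to\tilde G$ such that $A=T_s\oplus A'$ for some $A'$, $\|S-A\|^2\le\tau$, and*

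$$\mathbb E\langle R_\alpha g,g\rangle=\langle(I-S^*S/\alpha)_+g,g\rangle\qquad\text{for all }g\in H,\ \alpha\in(0,\infty].$$

**Proof.** Equip the probability space Ω with the σ-field generated by the countably many matrix entries of $\hat T_s$. The spaces $\tilde H=L^2(\Omega;H)$ and $\tilde G=L^2(\Omega;G)$ are then separable. Identify $H$ and $G$ with the constant functions.

Define $(Sf)(\omega)=\hat T_s(\omega)f(\omega)$. Adjoints and continuous functions of such operators act pointwise in ω. This gives the stated identity.

Write $S=(S_{ij})$ in blocks with respect to $\tilde H=H\oplus H^\perp$ and $\tilde G=G\oplus G^\perp$. Put $X_{11}=S_{11}-T_s$, $X_{12}=S_{12}$ and $X_{21}=S_{21}$. The first column maps $g\in H$ to the random vector $(\hat T_s-T_s)g$. The adjoint of the first row maps $v\in G$ to $(\hat T_s-T_s)^*v$. By (2.3), both have norm at most $\sqrt\tau$.

Choose $X_{22}$ by Parrott's theorem and set $A'=S_{22}-X_{22}$. Then $S-A=(X_{ij})$ has norm at most $\sqrt\tau$. □

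*Truncation.* The boundedness condition is harmless when we bound $\mathbb E\langle R_\alpha\varphi_s,\varphi_s\rangle$. Replace $\hat T_s$ by $T_s$ on the event $\|\hat T_s\|>k$. This preserves (2.3). Since $R_\alpha\ge0$, any bound for the modified estimator also bounds $\mathbb E[\langle R_\alpha\varphi_s,\varphi_s\rangle\mathbb 1\{\|\hat T_s\|\le k\}]$. A bound that does not depend on $k$ passes to the limit by monotone convergence.

The second lemma is a weighted form of the sin θ theorem of Davis and Kahan (1970) that needs no spectral gap. Its telescoping step adapts the series method for the Sylvester equation; see Bhatia and Rosenthal (1997).

**Lemma A.2.** *Let $\alpha\in(0,\infty)$ and $\mu,\gamma\ge0$. Let $\chi\ge0$ be a bounded Borel function such that*

$$\chi^2(\sigma)(1-x^2/\alpha)\le\mu+\gamma(\sigma-x)^2\qquad\text{for all }\sigma\ge0,\ x\in\mathbb R. \tag{A.2}$$

*Then all bounded operators $A,S$ from one separable Hilbert space to another satisfy*

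$$\big\|(I-S^*S/\alpha)_+^{1/2}\,\chi(|A|)\big\|^2\le\mu+\gamma\|S-A\|^2 .$$

**Proof.** By homogeneity and a change of sign, (A.2) gives

$$\chi^2(|\lambda|)(u^2-v^2/\alpha)\le\mu u^2+\gamma(\lambda u-v)^2\qquad\text{for all real }\lambda,u,v.$$

Introduce the self-adjoint operators

$$\mathbf A=\begin{pmatrix}0&A^*\\A&0\end{pmatrix},\qquad\mathbf S=\begin{pmatrix}0&S^*\\S&0\end{pmatrix},\qquad\mathbf X=\chi(|\mathbf A|),\qquad\mathbf C=\mathbf S/\sqrt\alpha .$$

Represent $\mathbf A$ as a multiplication operator and integrate the scalar inequality. For all vectors $u$ and $v$, this yields

$$\|\mathbf Xu\|^2-\|\mathbf Xv\|^2/\alpha\le\mu\|u\|^2+\gamma\|\mathbf Au-v\|^2 .$$

Take $v=\mathbf Su$ and note that $\|\mathbf S-\mathbf A\|=\|S-A\|$. With $c=\mu+\gamma\|S-A\|^2$ we get

$$\|\mathbf Xu\|^2-\|\mathbf X\mathbf Cu\|^2\le c\|u\|^2\qquad\text{for all }u.$$

Now let $u=(I-\mathbf C^2)_+^{1/2}z$. Since $\sum_{k\ge0}x^{2k}(1-x^2)_+\le1$ for every real $x$, the spectral theorem gives $\sum_{k\ge0}\|\mathbf C^ku\|^2\le\|z\|^2$. In particular, $\mathbf C^ku\to0$. Apply the last display to $\mathbf C^ku$ and sum over $k\ge0$. The left side telescopes, and we obtain

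$$\|\mathbf X(I-\mathbf C^2)_+^{1/2}z\|^2\le c\|z\|^2 .$$

The operator on the left is block diagonal, and its first block is $\chi(|A|)(I-S^*S/\alpha)_+^{1/2}$. Taking the adjoint finishes the proof. □

### A.3 Proof of Theorem 4.2

Put $\chi=\psi\,\mathbb 1_\Sigma$. We first show that if (A.2) holds for some $\mu,\gamma\ge0$ and $\alpha\in(0,\infty]$, then

$$\mathbb E\langle R_\alpha\varphi_s,\varphi_s\rangle\le\mu+\gamma\tau. \tag{A.3}$$

If $\alpha=\infty$, taking $x=\sigma$ gives $\chi^2\le\mu$, and (A.3) follows from (2.2). Otherwise, after truncation, take $A$ and $S$ from Lemma A.1. Since $|A|=|T_s|\oplus|A'|$ and Σ contains the spectrum of $|T_s|$, we have $\varphi_s=\chi(|A|)w$. Hence

$$\mathbb E\langle R_\alpha\varphi_s,\varphi_s\rangle=\big\|(I-S^*S/\alpha)_+^{1/2}\chi(|A|)w\big\|^2,$$

and Lemma A.2 gives (A.3).

(i) Let $\mu+\gamma\tau'$ be an affine majorant of $\tau'\mapsto\rho^2\kappa^2(\alpha+\tau')$ on $[0,\infty)$. Then $\mu,\gamma\ge0$ and $\psi^2(\sigma)\le\mu+\gamma(\sigma^2-\alpha)_+$ for all σ. Condition (A.2) is trivial for $x^2>\alpha$. For $x^2\le\alpha$ it follows from the identity

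$$(\sigma-x)^2-(\sigma^2-\alpha)(1-x^2/\alpha)=(\alpha-\sigma x)^2/\alpha\ge0 .$$

Taking the infimum over all affine majorants in (A.3) gives

$$\mathbb E\langle R_\alpha\varphi_s,\varphi_s\rangle\le\rho^2K_\alpha(\tau). \tag{A.4}$$

Together with (4.2), this proves (i).

(ii) Since $m\ge0$, every affine majorant of $m$ has the form $\mu+\eta'/\alpha+\gamma\tau'$ with $\mu,\gamma\ge0$ and $\alpha\in(0,\infty]$. We claim that its coefficients satisfy (A.2). Only $\sigma\in\Sigma\setminus\{0\}$ needs checking. Choose $\eta'=\psi^2(\sigma)x^2$ and $\tau'=(\sigma-x)^2$. Then $\sqrt{\eta'}+\psi(\sigma)\sqrt{\tau'}\ge\sigma\psi(\sigma)$, so

$$\psi^2(\sigma)\le m(\eta',\tau')\le\mu+\psi^2(\sigma)x^2/\alpha+\gamma(\sigma-x)^2 .$$

This is (A.2). The finite concave function $M$ has a supporting plane at the interior point $(\eta,\tau)$. For the α of this plane, (A.3) gives

$$\eta/\alpha+\mathbb E\langle R_\alpha\varphi_s,\varphi_s\rangle\le M(\eta,\tau). \tag{A.5}$$

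Now apply (4.2) and Lemma 3.1(i). The affine majorant (A.1) gives the statement on the explicit choice of α in the same way.

(iii) If $\kappa^2$ is concave, then $K_\alpha(\tau)=\kappa^2(\alpha+\tau)$. The remaining claims follow from (ii), Lemma 3.1(ii) and Proposition 3.2. □

### A.4 Proof of Theorem 4.3

Call $(T,\varphi,S,P,Q)$ a *configuration* if $(T,\varphi)\in\mathcal C$, $\|S-T\|^2\le\tau$, and $P$ and $Q$ are orthogonal projections on $H$ and $G$ with $SP=QS$. For $y\ge0$ define

$$N(y)=\sup\big\{\|P\varphi\|^2:\ (T,\varphi,S,P,Q)\text{ is a configuration},\ \|SP\varphi\|^2\le y\big\}. \tag{A.6}$$

We show that both minimax risks equal $N(\eta)$.

*Lower bound.* Take a configuration with $\|SP\varphi\|^2\le\eta$. The reflections $J=I-2P$ and $J'=I-2Q$ satisfy $J'SJ=S$. Put $T'=J'TJ$ and $\varphi'=J\varphi$. Then $|T'|=J|T|J$, so $(T',\varphi')\in\mathcal C$. Also $\|S-T'\|=\|S-T\|$.

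Consider the nonrandom data $\hat T=S$ and $\hat r=S(I-P)\varphi$. The residual is $-SP\varphi$ under $(T,\varphi)$ and $SP\varphi$ under $(T',\varphi')$. The almost sure bounds therefore hold under both pairs. Since $\|\varphi-\varphi'\|=2\|P\varphi\|$, every estimator has risk at least $\|P\varphi\|^2$ under one of them. Thus $\mathcal R_{\rm as}\ge N(\eta)$.

*Concavity of $N$.* Take two configurations and $\lambda\in[0,1]$. Form the direct sums of their operators and the vector $\sqrt\lambda\,\varphi_1\oplus\sqrt{1-\lambda}\,\varphi_2$. Because $H\oplus H\cong H$ and $G\oplus G\cong G$, this is again a configuration. Its values of $\|P\varphi\|^2$ and $\|SP\varphi\|^2$ are the convex combinations of the original values.

Hence $N$ is concave. It is also bounded and nondecreasing. Since $\eta>0$, there is an $\alpha\in(0,\infty]$ such that

$$N(y)-y/\alpha\le N(\eta)-\eta/\alpha\qquad\text{for all }y\ge0.$$

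*Upper bound.* Use this α in (4.1). Let $(T,\varphi)\in\mathcal C$ and let the data satisfy Assumption 2.3. After truncation, take $A$ and $S$ from Lemma A.1. Let $P$ and $Q$ be the spectral projections of $S^*S$ and $SS^*$ on $[0,\alpha)$.

We have $\varphi=\psi(|A|)w$, and the spaces $\tilde H$ and $\tilde G$ are isomorphic to $H$ and $G$. So $(A,\varphi,S,P,Q)$ is a configuration, up to unitary equivalence. Therefore

$$\mathbb E\langle R_\alpha\varphi,\varphi\rangle=\|P\varphi\|^2-\|SP\varphi\|^2/\alpha\le N(\eta)-\eta/\alpha .$$

By (4.2), the risk of (4.1) is at most $N(\eta)$. Since $\mathcal R_{\rm as}\le\mathcal R_{\rm ms}$, both risks equal $N(\eta)$, and (4.1) attains this value.

Finally, Theorem 4.2(ii) gives $\mathcal R_{\rm ms}\le M$. The function $m$ is the same for $\Sigma=[0,L]$ and $\Sigma=[0,\infty)$, because ψ is constant beyond $L$. Proposition 3.2, applied to an operator whose modulus has spectrum $[0,L]$, gives $\mathcal R_{\rm ms}\ge m$. The concave case follows from Lemma 3.1(ii). □

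### A.5 Proof of Proposition 4.4

The error equals $g_\alpha(\hat T_s^*\hat T_s)\hat T_s^*\xi-q_\alpha(\hat T_s^*\hat T_s)\varphi_s$. The first term has mean square at most $c_1\eta/\alpha$.

For the second term, put $\alpha_j=2^{j+1}\alpha$ and $a_0=1$. For $j\ge1$, put $a_j=\sup\{|q_\alpha(t)|:2^{j-1}\alpha<t\le2^j\alpha\}$. Then

$$q_\alpha^2(t)\le2\sum_{j\ge0}a_j^2(1-t/\alpha_j)_+\qquad\text{for all }t\ge0.$$

The doubling condition gives $\kappa^2(\alpha_j+\tau')\le c_4\{\kappa^2(\alpha_j)+\kappa^2(\alpha+\tau')\}$ for all $\tau'\ge0$. By (A.4),

$$\mathbb E\|q_\alpha(\hat T_s^*\hat T_s)\varphi_s\|^2\le2\rho^2\sum_ja_j^2K_{\alpha_j}(\tau)\le2c_4\rho^2\sum_ja_j^2\{\kappa^2(\alpha_j)+K_\alpha(\tau)\}.$$

The assumptions give $a_j\le1$ and $\sum_ja_j\le1+2c_2$. They also give $\kappa^2(\alpha_0)\le c_4\kappa^2(\alpha)$, and $a_j\kappa^2(\alpha_j)\le c_3c_4^2\kappa^2(\alpha)$ for $j\ge1$. Since $\kappa^2(\alpha)\le K_\alpha(\tau)$, the last sum is at most a constant times $K_\alpha(\tau)$. □
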